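# Separating Long-Term and Short-Term States Under Unknown Interventions by a Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2025) state that the long-term and short-term latent states of a time series are block-wise identifiable when the short-term state is reset at unknown times. This theorem is false as printed. We give a counterexample, together with a short proof of the theorem in every case where it is true in the setting of the original proof. The short-term block is identifiable under the original assumptions, even without conditional independence or edge minimality. The long-term block is identifiable if and only if its law has no continuous symmetry of a specified kind, which is automatic in dimension one. The proof divides two transition densities and uses connectedness. It never differentiates the mixing function. When the intervention times are averaged out, a second counterexample appears, and a short coupling argument restores the conclusion under a long-memory condition.

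## Introduction

An online forecaster has to retain lasting information and discard information that a sudden change has made obsolete. It is therefore useful to know when observations determine which latent states are of which kind.

Several results address this question. Yao, Chen, and Zhang (2022) identify latent processes from their dependence on the past. Li et al. (2023) and Acartürk et al. (2026) identify a latent block whose distribution changes across environments. Cai et al. (2025, Theorem 1) let unknown interventions reset a short-term block, and claim that both this block and the remaining long-term block are identifiable. Appendix A credits the earlier ideas used here.

The claim about the long-term block fails for a simple reason. Suppose the long-term state is a point in the plane whose distance from the origin has memory, but whose direction is fresh noise at each step. Rotate this point through an angle equal to the current short-term state. The law of the latent process and its causal graph are unchanged, yet the blocks are now mixed. **So the printed theorem cannot be proved without a further hypothesis.**

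We show that symmetries of this kind are the only obstruction in the setting of the original proof. Divide the transition density at an ordinary step by the one at an intervention. The long-term factor and the Jacobian both cancel, and what remains determines the short-term state. Independence of the blocks then leaves only a symmetry of the long-term process. This replaces the two Jacobian computations of the original argument.

## Data Generation Process with Unknown Interventions

Write $z_t=(s_t,d_t)\in\mathbb R^{n_s}\times\mathbb R^{n_d}=\mathbb R^n$ for the long-term and short-term states. Let $\tau$ be the maximal lag, and let $z_-=(s_-,d_-)$ denote the history $(z_{t-\tau},\dots,z_{t-1})$. The model of Cai et al. has the form

$$
x_t=g(z_t),\qquad s_t=f^s(s_-,\varepsilon^s_t),\qquad
d_t=\begin{cases}f^d(d_-,\varepsilon^d_t),&I_t=0,\\ f^d(\varepsilon^d_t),&I_t=1.\end{cases}\tag{1}
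$$

The noises, the indicators $I_t$, and the two initial segments $s_{1:\tau}$ and $d_{1:\tau}$ are mutually independent. Hence the processes $(s_t)$ and $(d_t)$ are independent. With $\theta_t=\Pr(I_t=1)$, the transition density at time $t>\tau$ is

$$
p_t(z\mid z_-)=a(s\mid s_-)\,k_t(d\mid d_-),\qquad
k_t(d\mid d_-)=(1-\theta_t)\,q(d\mid d_-)+\theta_t\,r(d).\tag{2}
$$

Here $a,q,r$ are the densities of the three transition mechanisms in (1).

Cai et al. draw the indicators from a Bernoulli distribution with parameter $\theta$, which we take in $(0,1)$. The law of the data can then be read in two ways.

- **Conditional reading.** The realized indicators are fixed but unknown. Then $\theta_t=I_t$, and almost surely both values occur. This is the setting of the original proof, which fixes an intervention time.
- **Averaged reading.** The indicators are integrated out, so $\theta_t\equiv\theta$.

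A *learned model* is a model of the same form, with the same block dimensions, that gives $(x_t)$ the same law. Its ingredients carry hats. It chooses its own $\hat\theta_t$ and is not told the intervention times.

## Identification of Long-Term and Short-Term States

Let $h=g^{-1}\circ\hat g$, and write $(s,d)=h(\hat s,\hat d)$. The learned model *identifies the short-term block* if $d=\phi(\hat d)$ for a homeomorphism $\phi$ of $\mathbb R^{n_d}$. The definition for the long-term block is analogous.

A *hidden symmetry* is a family $(T_u)_{u\in\mathbb R}$ of maps of $\mathbb R^{n_s}$ such that:

- $T_0=\mathrm{id}$, and $(s,u)\mapsto(T_us,u)$ is a homeomorphism of $\mathbb R^{n_s+1}$;
- for every real sequence $(u_t)$, the process $(T_{u_t}s_t)_t$ has the same law as $(s_t)_t$.

The long-term process is *rigid* if its only hidden symmetry is $T_u\equiv\mathrm{id}$.

**Theorem 1 (Block-wise Identification of the Latent States).** *Let the data follow (1)–(2) with $(\theta_t)_{t>\tau}$ not constant, as in the conditional reading. Assume the following.*

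- *A1 (**Positive Density**). In the true and the learned model, the initial density and $a,q,r$ are positive and jointly continuous.*
- *A2 (**Invertible Mixing**). The maps $g$ and $\hat g$ are homeomorphisms from $\mathbb R^n$ onto the observation space.*
- *A3 (**Linear Independence**). Some true kernel $k=k_t$ is $C^2$, and for each $d$ the following $n_d$ vector functions of the history $w$ are linearly independent:*

$$
w\longmapsto \nabla_w\,\frac{\partial}{\partial d^{(j)}}\log k(d\mid w),\qquad j=1,\dots,n_d .
$$

*Then:*

*(a) Every learned model identifies the short-term block.*

*(b) If the long-term process is rigid, every learned model identifies the long-term block.*

*(c) If it is not rigid, then for every learned model there is one with the same latent process, and so the same transition edges, that does not identify the long-term block.*

**Proof Sketch:** Appendix B gives the full proof. The ratio $p_t/p_{t'}$ at a common history is the same in both models. In the true model it determines $d$ locally, and in the learned model it depends on the present state only through $\hat d$. Connectedness gives (a). By independence, any remaining dependence of $\hat s$ on $d$ is a hidden symmetry, which gives (b). Letting $d$ control a hidden symmetry gives (c).

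**Corollary 1 (Checkable Conditions).** *Under the assumptions of Theorem 1, both blocks are identified if any one of the following holds:*

1. *$n_s=1$;*
2. *the kernel $a$ also satisfies the condition in A3;*
3. *distinct histories $s_-$ give distinct densities $a(\cdot\mid s_-)$.*

In the averaged reading all times have the same kernel, and even (a) can fail. Here edge minimality becomes useful. For lag one, the edge $\hat d_{t-1}\to\hat d_t$ is present with probability $1-\hat\theta$. The true model is a candidate, so minimizing the expected number of these edges gives $\hat\theta\ge\theta$.

Let $\Delta_m(s,s')$ be the total variation distance between the $m$-step laws of the long-term chain started at $s$ and at $s'$, that is, the largest difference in the probability of an event.

**Theorem 2 (Identification with Averaged Interventions).** *Let $\tau=1$ and $\theta_t\equiv\theta\in(0,1)$. Assume A1–A3 and:*

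- *A4 (**Long Memory**). For all $s\ne s'$ there is an $m\ge1$ with $\Delta_m(s,s')>(1-\theta)^m$.*

*Then every learned model with $\hat\theta_t\equiv\hat\theta\ge\theta$ identifies both blocks.*

**Proof Sketch:** Two learned chains with the same initial $\hat s$ can be made to merge at the first intervention. By A4, they must start from the same true $s$. The density ratio at two histories then identifies $d$.

**Discussion of the Results:** In the conditional reading, Theorem 1 shows that the conclusion of Cai et al. holds exactly when the long-term process is rigid. Part (c) shows that edge minimality cannot replace rigidity. For the averaged reading we prove only a sufficient condition, and only at lag one. The base $1-\theta$ in that condition cannot be lowered (Example 2).

The original proof breaks at its first step. That step treats $x_{t-\tau-1}$ as an invertible function of $d_{t-\tau-1}$ and the whole segment $s_{t-\tau-1:t}$. By (1), this observation does not involve the later long-term states, and by positivity those states vary freely. The function is therefore not injective.

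**Positive Density.** The original A1 also asks for smoothness and for conditional independence of all coordinates. We need no independence within a block, and no derivatives beyond those in A3. As in the original proof, the regularity assumptions apply to both models.

**Invertible Mixing.** The original proof takes $h$ to be smooth and invertible, and we use only that it is a homeomorphism. Theorem 1 and its proof remain valid with diffeomorphisms in place of homeomorphisms throughout, including in the definition of rigidity.

**Linear Independence.** We read A3 as the original proof uses it: no nonzero vector annihilates the mixed derivatives at all histories. Cai et al. write it for the window density $p(d_{t-\tau+1:t}\mid d_{t-\tau})$. That density is $k_t(d_t\mid d_-)$ times a factor free of $d_t$, so the logarithmic derivatives in $d_t$ agree.

## Summary

One density ratio identifies the short-term state under the original assumptions in the conditional reading. The long-term state follows precisely when it is rigid, a hypothesis missing from the printed theorem. When the intervention times are averaged out, long memory and edge minimality identify both states.

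## A. Related Works

### Temporal Identification

The model and the target statement are due to Cai et al. (2025). Their argument combines a two-view argument of Kong et al. (2023) with mixed derivatives in the manner of Yao, Chen, and Zhang (2022). Li et al. (2025) study a different generation process by spectral decomposition. We know of no earlier correction or alternative proof of the theorem considered here.

### Density Ratios

Cancelling the Jacobian by comparing two distributions is a standard idea in nonlinear ICA (Hyvärinen and Morioka 2016). Ratios of intervened and original mechanisms appear in von Kügelgen et al. (2023). The closest results to Theorem 1(a) are those of Li et al. (2023) and Acartürk et al. (2026), who recover a changing block from a rank condition on score differences. Part (a) applies the same principle, with histories supplying the variability.

### Symmetries and Coupling

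Measure-preserving maps are a classical obstruction to identification (Hyvärinen and Pajunen 1999). Brehmer et al. (2022) let one latent variable control such a map of another, and note that dimension one is exceptional. Theorem 1(c) and the first case of Corollary 1 adapt these observations. The coupling in Theorem 2 is Doeblin's (see Lindvall 1992).

## B. Proof

Besides the inverse function theorem, we use two textbook facts.

- *Invariance of domain:* a continuous injection $\mathbb R^m\to\mathbb R^m$ has open image.
- *Scheffé's lemma:* probability densities that converge pointwise to a probability density converge in total variation.

### Identification Criterion

For the kernel $k$ in A3, let $\Lambda(d)=\big(k(d\mid w)/k(d\mid 0)\big)_w$, a family indexed by all histories $w$.

**Lemma 1.**

*(i) The map $\Lambda$ is locally injective.*

*(ii) If a locally injective function of $d$ is determined by $\hat d$, then the short-term block is identified. The same holds for the long-term block.*

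*Proof.* (i) Fix $d$. Suppose $v$ is orthogonal to $\nabla_d\log\big(k(d\mid w)/k(d\mid0)\big)$ for every $w$. Differentiating in $w$ and using A3 gives $v=0$. So some $n_d$ of these gradients form a basis, and the inverse function theorem applies.

(ii) For fixed $\hat d$, the continuous map $\hat s\mapsto d$ is locally constant, hence constant. So $d=\phi(\hat d)$ with $\phi$ continuous.

Fix $c\in\mathbb R^{n_d}$. For each $\hat d\in\phi^{-1}(c)$, the map $\hat s\mapsto s$ is a continuous injection of $\mathbb R^{n_s}$ into itself, so its image is open. Since $h$ is bijective, these images partition $\mathbb R^{n_s}$. By connectedness there is exactly one of them. Thus $\phi$ is bijective. Its inverse is continuous, being the second block of $d\mapsto h^{-1}(0,d)$. The argument is symmetric in the two blocks. ∎

### The Density Ratio

Both models give $(x_t)$ the same law, so $\hat z_t=h^{-1}(z_t)$ has the law of the learned latent process. Applying $h$ entrywise to histories, we get

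$$
h\text{ maps the law }\hat p_t(\cdot\mid\hat z_-)\text{ to the law }p_t(\cdot\mid z_-),\qquad z_-=h(\hat z_-).\tag{B.1}
$$

This holds at first for almost every history. It extends to all histories, because their law has full support and both sides are continuous in the history by Scheffé's lemma.

A homeomorphism preserves the Radon–Nikodym derivative of one measure with respect to another. So for any times $t,t'>\tau$ and any histories $z_-,z'_-$,

$$
\frac{a(s\mid s_-)\,k_t(d\mid d_-)}{a(s\mid s'_-)\,k_{t'}(d\mid d'_-)}
=\frac{\hat a(\hat s\mid\hat s_-)\,\hat k_t(\hat d\mid\hat d_-)}{\hat a(\hat s\mid\hat s'_-)\,\hat k_{t'}(\hat d\mid\hat d'_-)}.\tag{B.2}
$$

By positivity and continuity, this holds at every $(s,d)=h(\hat s,\hat d)$.

### Guarantees for the Two Blocks

**Proof of Theorem 1.**

(a) Choose $t,t'$ with $\theta_t\ne\theta_{t'}$, and take $z'_-=z_-$ in (B.2). The long-term factors cancel, leaving

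$$
\frac{\theta_t+(1-\theta_t)L}{\theta_{t'}+(1-\theta_{t'})L}
=\frac{\hat k_t(\hat d\mid\hat d_-)}{\hat k_{t'}(\hat d\mid\hat d_-)},
\qquad L=\frac{q(d\mid d_-)}{r(d)}.
$$

The left side is an injective function of $L>0$. Hence, for each fixed history, $\hat d$ determines $L$. By (2) it then determines $k(d\mid d_-)/r(d)$. Taking quotients between histories, $\hat d$ determines $\Lambda(d)$, and Lemma 1 gives (a).

(b) By (a), we can write $h^{-1}(s,d)=(H_d(s),\phi^{-1}(d))$, where $(s,d)\mapsto(H_d(s),d)$ is a homeomorphism. The process $\hat s_t=H_{d_t}(s_t)$ is independent of $(\hat d_t)$, and therefore of $(d_t)$. The process $(s_t)$ is also independent of $(d_t)$.

Conditioning on $d_{1:m}=c_{1:m}$ thus shows that the law of

$$
\big(H_{c_1}(s_1),\dots,H_{c_m}(s_m)\big)
$$

is the same for almost all $c_{1:m}$. By weak continuity and full support, it is the same for all $c_{1:m}$. So for each $e\in\mathbb R^{n_d}$, the family $T_u=H_0^{-1}\circ H_{ue}$ is a hidden symmetry. Rigidity gives $H_e=H_0$, that is, $\hat s=H_0(s)$.

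(c) Let $(T_u)$ be a nontrivial hidden symmetry, and put $W(s,d)=(T_{d^{(1)}}s,\,d)$. Conditioning on the short-term path shows that $(W(z_t))_t$ has the law of $(z_t)_t$.

In any learned model we may therefore replace $\hat g=g\circ h$ by $g\circ W\circ h$ and keep the latent process. If both models identified the long-term block, then $s$ and $T_{d^{(1)}}s$ would both be bijective functions of $\hat s$. Then $T_us$ would depend on $s$ alone, so $T_u=T_0=\mathrm{id}$, a contradiction. ∎

**Proof of Corollary 1.** Let $(T_u)$ be a hidden symmetry. We show in each case that it is trivial.

1. Each $T_u$ is monotone. It is increasing, because $T_u(1)-T_u(0)$ is continuous in $u$, never zero, and positive at $u=0$. It preserves the law of $s_1$, whose distribution function $F$ is strictly increasing. So $F(T_us)=F(s)$, and $T_us=s$.

2. Apply $T_u$ at time $\tau+1$ only. As in (B.1), $T_u$ preserves every law $a(\cdot\mid w)$. As in (B.2), it then preserves all their density ratios. By Lemma 1(i) for the kernel $a$, the path $u\mapsto T_us$ is locally constant, hence constant.

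3. Apply $T_u$ at times $1,\dots,\tau$ only. As in (B.1), $a(\cdot\mid T_us_-)=a(\cdot\mid s_-)$ for every history. So $T_us_-=s_-$. ∎

**Proof of Theorem 2.** Start two copies of the learned chain at points with the same $\hat s$, and drive them with the same noises and indicators. They agree from the first intervention onward. So after $m$ steps they differ with probability at most $(1-\hat\theta)^m\le(1-\theta)^m$.

By (B.1), their images under $h$ are copies of the true chain. The initial long-term states $s,s'$ of these images therefore satisfy $\Delta_m(s,s')\le(1-\theta)^m$ for all $m$, and A4 gives $s=s'$. Thus $\hat s$ determines $s$, and Lemma 1(ii) identifies the long-term block.

Now use (B.2) with the histories $(0,w)$ and $(0,0)$. They have the same $s_-$, hence the same $\hat s_-$, so $a$ and $\hat a$ cancel. Therefore $\hat d$ determines $\Lambda(d)$, and Lemma 1 identifies the short-term block. ∎

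### Counterexamples to the Printed Statement

In both examples $\tau=n_d=1$, the initial state and the noises are standard normal, $g$ is any diffeomorphism, and

$$
d_t=(1-I_t)\,d_{t-1}+\varepsilon^d_t .
$$

Then $k_t(d\mid w)=r(d)\big[\theta_t+(1-\theta_t)e^{wd-w^2/2}\big]$. At $w=0$ we have $\partial_w\partial_d\log k_t=1-\theta_t$ for every $d$, so A3 holds in both readings. All densities below are smooth and positive, and the coordinates of $z_t$ are independent given $z_{t-1}$. Thus the original assumptions A1–A3 hold.

**Example 1 (both readings).** Let $n_s\ge2$ and

$$
s_t=\tfrac12\sqrt{1+|s_{t-1}|^2}\;\varepsilon^s_t .
$$

The joint density of $s_1,\dots,s_m$ depends only on their norms. So rotation of the first two coordinates through the angle $u$ is a nontrivial hidden symmetry. The proof of Theorem 1(c) does not use the assumption on $(\theta_t)$. It shows that the long-term block is not identifiable in either reading, even among models with the fewest edges.

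**Example 2 (averaged reading).** Let $n_s=1$, and let $(s_t)$ be an independent copy of $(d_t)$. It has the form (1), namely $s_t=F^{-1}(\Phi(\varepsilon^s_t)\mid s_{t-1})$. Here $F(\cdot\mid w)$ is the distribution function of $k(\cdot\mid w)$, and $\Phi$ is that of the standard normal.

The swap $W(s,d)=(d,s)$ preserves the law of the latent process. The models with mixing functions $g\circ h$ and $g\circ W\circ h$ have the same edges. They cannot both identify a given block, since $s$ would then be a function of $d$. So neither block is identifiable.

Finally, this chain retains its starting point only until the first reset. For $s\ne s'$,

$$
\Delta_m(s,s')=(1-\theta)^m\,\big\|N(s,m)-N(s',m)\big\|_{\mathrm{TV}}\asymp(1-\theta)^m\,m^{-1/2}.
$$

Hence Theorem 2 becomes false if $1-\theta$ in A4 is replaced by any smaller positive number.
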